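# Matching Quasi-Polynomial Bounds for Local Search Proportional Approval Voting with Many Noisy Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search Proportional Approval Voting (PAV) chooses $k$ out of $m$ candidates by making swaps for as long as they raise the PAV score. Kraiczy and Elkind proved that this can take super-polynomially many swaps, and Neoh and Teh raised the bound to $2^{\Omega(k)}$. Both constructions rely on precise cancellations between ballots, and on random elections the algorithm is fast in experiments. We determine how much of the difficulty survives independent noise of constant rate on the approvals. Suppose that $m$ is polynomial in $k$ and that at least $k^{1+\delta}$ of the $n$ ballots are noisy, for a fixed $\delta>0$. We prove that, with high probability, every run makes at most $n\cdot k^{O(\log k/\log\log k)}$ swaps, whatever the other ballots, the initial committee and the pivoting rule. The exponent is optimal up to a constant factor. We construct elections with $2k$ candidates and $\mathrm{poly}(k)$ voters, all of them noisy, that with high probability have a committee, depending on the noise, from which every pivoting rule makes $k^{\Omega(\log k/\log\log k)}$ swaps.

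**Keywords:** Computational Social Choice, Committee Elections, Local Search, Smoothed Analysis

## 1 Introduction

In a committee election, each of $n$ voters approves some of $m$ candidates, and $k$ candidates have to be chosen. Proportional Approval Voting (PAV) awards a committee $1+\frac12+\dots+\frac1u$ points for each voter who approves $u$ of its members. Maximising this score is NP-hard, but its main fairness guarantees already hold for committees that no single swap improves. This suggests *local search PAV* (ls-PAV), which makes improving swaps until none is left. Aziz et al. [2] obtained a polynomial-time variant by ignoring swaps that gain less than $n/k^2$.

Kraiczy and Elkind [8] argued that the version without a threshold is fairer, more decisive and easier to explain. They also showed that it can make super-polynomially many swaps. Neoh and Teh [11] then settled the worst case: every pivoting rule may need $2^{\Omega(k)}$ swaps, and finding a locally optimal committee is PLS-complete.

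The elections behind these results are delicate, since the gains and losses of many voters must cancel almost exactly. In contrast, the experiments in [8] show quick convergence on real data and on randomly sampled ballots. Smoothed analysis [13] was designed for such discrepancies. An adversary chooses the input, and the algorithm runs on a random perturbation of it. This leads to the following question.

> *How many swaps can ls-PAV make if the ballots are noisy? Does noise make it polynomial?*

We answer this question for constant noise rates, polynomially many candidates and at least $k^{1+\delta}$ noisy voters.

- **Noise removes the exponential behaviour** (Theorem 1). With high probability, every run makes at most $n\cdot k^{O(\log k/\log\log k)}$ swaps. The noisy voters may form a vanishing fraction of the electorate, and the other ballots are arbitrary.
- **Noise does not remove the super-polynomial behaviour** (Theorem 5). There are elections with $2k$ candidates and $k^{22}$ voters in which, after *every* approval is perturbed, there is with high probability a committee from which every pivoting rule makes $k^{\Omega(\log k/\log\log k)}$ swaps. This holds even if each approval is flipped with probability $0.49$. The committee depends on the noise, but at most $k$ improving swaps lead to it from a committee fixed in advance.

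Thus, for any fixed $a\ge22$ and any fixed flipping probability in $(0,\frac12)$, the worst expected length of the longest run, over elections with $m\le k^a$ and $k^2\le n\le k^a$, is
$$k^{\Theta(\log k/\log\log k)}.$$

### 1.1 Roadmap of the Approach

The basic gadget of Kraiczy and Elkind realises a higher-order difference of the harmonic numbers. These differences drive both of our bounds. A noisy voter typically approves $\Theta(k)$ members of a given committee, so she creates an interaction of strength roughly $k^{-d}$ among any $d$ candidates she approves.

Consider a run of length $k^{\Theta(d)}$. It can be confined to $s=\Theta(d\log k)$ seats, and most of its swaps gain $k^{-\Theta(d)}$. It is therefore sensitive to $s^{\Theta(d)}$ random interactions. To compensate for them, an adversary can only choose how to fill the remaining seats, which gives about $k$ degrees of freedom. The two quantities balance at $d=\Theta(\log k/\log\log k)$.

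Section 3 turns this count into an upper bound. Every long run contains about $k/2$ committees that have a short description and whose scores are very unlikely to be close together. Section 4 shows that the adversary can actually use these degrees of freedom. Proofs of claims marked ★ are in the appendix.

### 1.2 Related Work

The closest results are the worst-case bounds of [8, 11]. Smoothed analysis was brought to social choice by Baumeister, Hogrebe and Rothe [3] and by Xia [15]. Xia and Zheng [16] applied it to computing Kemeny and Slater rankings. We know of no earlier smoothed bound for local search in committee elections.

For local Max-Cut with continuously perturbed weights, flipping one vertex at a time takes quasi-polynomially many steps on general graphs [4, 5] and polynomially many on complete graphs [1]. From this work we take the idea of weighing a rank against a union bound. Those proofs use an objective that is linear in continuous random variables. Here the noise is discrete and the objective is not linear in it, so we use the Fourier method for concentration functions, as in Halász [6].

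Michel and Scott [10] proved a smoothed lower bound for Max-Cut when up to three vertices may move at once. They use random subset sums [9] to tune part of the solution so that the rest acts as a counter, and our lower bound follows this plan. In their graphs each quantity is tuned separately and additively. In an election, every tuning candidate disturbs all the quantities, and the disturbances do not add up linearly.

## 2 Preliminaries

An election has a set $C$ of $m$ candidates, $n$ ballots $A_v\subseteq C$, and a committee size $k<m$. A *committee* is a set $W\subseteq C$ of size $k$. Its score is $\mathrm{pavsc}(W)=\sum_vH(|A_v\cap W|)$, where $H(u)=\sum_{j=1}^u1/j$. A *swap* replaces one member by a non-member, and it is *improving* if it strictly raises the score. A *run* is a sequence of improving swaps.

Ballots of different voters are always independent. A voter is *$\phi$-noisy* if she approves each candidate independently, with a probability in $[\phi,1-\phi]$ that may depend on the voter and the candidate.

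For $0<\alpha<\beta<1$, the *$(\alpha,\beta)$-perturbation* of an election lets each voter approve each candidate independently, with probability $\beta$ if the candidate is on her original (*base*) ballot and $\alpha$ otherwise. This includes flipping each approval with a fixed probability in $(0,\frac12)$. It also includes the resampling noise of Szufa et al. [14], used in the experiments of [8], when both of its parameters lie in $(0,1)$.

Let $\Delta$ be the forward difference operator. For $l\ge1$ and $u\ge0$, induction gives
$$h_l(u):=\Delta^lH(u)=\frac{(-1)^{l-1}(l-1)!}{(u+1)(u+2)\cdots(u+l)}.\tag{1}$$

We write $\lambda=\ln k/\ln\ln k$, so that $(\ln k)^\lambda=k$ and $2^{O(\lambda)}=k^{o(1)}$. For a vector, $|\cdot|$ is the maximum norm and $|\cdot|_2$ is the Euclidean norm. For a real $x$, let $e(x)=\exp(2\pi ix)$ and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. We use the inequality $1-\cos2\pi x\ge8\|x\|^2$. Throughout, $k$ is sufficiently large in terms of the fixed constants.

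## 3 Upper Bound for ls-PAV

**Theorem 1.** *For all $\phi\in(0,\frac12]$ and $\delta\in(0,1]$ there is a constant $c$ such that the following holds for all large $k$. Suppose that $m\le k^\lambda$ and that at least $k^{1+\delta}$ of the $n$ voters are $\phi$-noisy. With probability at least $1-m^{-k}$, every run has length at most $n\cdot k^{c\lambda}$.*

No run is longer than $m^k$, so the expected length of the longest run is at most $n\cdot k^{c\lambda}+1$.

In this section, $d=\lceil\lambda\rceil$ and $\rho=\lfloor k/2\rfloor$. We choose $N=\lceil k^{1+\delta}\rceil$ noisy voters and condition on all other ballots.

### 3.1 First Steps: Chains of Committees

The *signature* of a committee $W$ is the real vector $(\mathbf 1[S\subseteq W])_{S\subseteq C,\,|S|\le d}$. The *closure* of a list of committees consists of all committees whose signatures lie in the span of the signatures of the list. The next lemma is a case of known rank bounds for inclusion matrices [7, 12]. We include the short proof.

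**Lemma 2.** *The closure of at most $k$ committees has at most $k^d$ members.*

*Proof.* Let $\mathcal Z$ be the closure, and let $x^S$ denote the function $W\mapsto\mathbf 1[S\subseteq W]$ on $\mathcal Z$. Number the candidates, and order the subsets of $C$ by size, breaking ties by $\sum_{c\in S}2^c$. Call $S$ *standard* if $x^S$ is not a linear combination of the functions of earlier sets.

The standard sets index a basis of all functions on $\mathcal Z$, so there are $|\mathcal Z|$ of them. The number of size at most $d$ is the rank of the signatures, which is at most $k$. Multiplying a linear relation by $x^{\{c\}}$ shows that supersets of non-standard sets are non-standard.

Let $r=d\lceil\ln k\rceil$, so that $\binom rd>(r/d)^d\ge k$. By the Kruskal–Katona theorem, for $d\le j\le r$, any $\binom rj$ sets of size $j$ have at least $\binom rd$ subsets of size $d$ between them. Hence fewer than $\binom rj$ sets of size $j$ are standard. In particular, none has size $r$ or more. Thus $|\mathcal Z|\le k+2^r\le k^d$. ∎

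A *chain* is a sequence of committees $W_1,\dots,W_\rho$ in which each $W_{j+1}$ lies outside the closure of $W_1,\dots,W_j$, but is one swap away from a member of that closure.

**Lemma 3.**

1. *There are at most $k^{5d\rho}$ chains.*
2. *The committees of a chain have linearly independent signatures and at least $k/2$ common members.*
3. *The committees visited by a run of length $k^d$ include a chain.*

*Proof.* By Lemma 2, there are at most $m^k(k^d\cdot km)^\rho\le k^{5d\rho}$ chains.

Independence holds by definition. If $c$ belongs to $W_1,\dots,W_j$, then the coordinates $\varnothing$ and $\{c\}$ agree on the span of their signatures, so $c$ belongs to every committee in their closure. Hence each step of a chain loses at most one common member.

For the last item, start with the first committee of the run, and repeatedly add its first committee outside the current closure. One exists by Lemma 2, because the run visits $k^d+1$ distinct committees. ∎

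### 3.2 The Scores along a Chain

Set $J=\lceil70d/\delta\rceil$, $D=d+2J$ and $\varepsilon=(2k)^{-D}$. Fix a chain. For a ballot $A$ let $X(A)=(H(|A\cap W_i|))_{i\le\rho}$, and let $Y$ be the sum of $X(A_v)$ over the $N$ chosen voters.

**Lemma 4.** *For every $z\in\mathbb R^\rho$ we have $\Pr[|Y-z|\le\varepsilon]\le k^{-9d\rho}$.*

*Proof.* **Passing to frequencies.** Let $\theta$ be uniform in the cube $Q=[-\frac1{2\varepsilon},\frac1{2\varepsilon}]^\rho$. The function
$$\prod_i\Big(\frac{\sin(\pi x_i/2\varepsilon)}{\pi x_i/2\varepsilon}\Big)^2=\int_Qe(\theta\cdot x)\prod_i2\varepsilon(1-2\varepsilon|\theta_i|)\,d\theta$$
is nonnegative, and it is at least $(2/\pi)^{2\rho}$ when $|x|\le\varepsilon$. Therefore
$$\Pr[|Y-z|\le\varepsilon]\le5^\rho\,\mathbb E_\theta\prod_v\big|\mathbb E\,e(\theta\cdot X(A_v))\big|.\tag{2}$$
For a suitable phase $\zeta_v=\zeta_v(\theta)$, the factor of voter $v$ equals $\mathbb E\cos2\pi(\theta\cdot X(A_v)-\zeta_v)$. So the product is at most $\exp(-8N\sigma(\theta))$, where
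$$\sigma(\theta)=\frac1N\sum_v\mathbb E\|\theta\cdot X(A_v)-\zeta_v\|^2.$$
Call $\theta$ *resonant* if $\sigma(\theta)\le k^{-\delta/2}$. For other $\theta$, the product is at most $\exp(-8k^{1+\delta/2})\le k^{-10d\rho}$. By (2), it suffices to show that at most a fraction $2k^{-10d\rho}$ of $Q$ is resonant.

**Tests for resonance.** Let $K=\bigcap_iW_i$, and fix $L\subseteq K$ of size $D$. By Lemma 3, there are sets $S_1,\dots,S_\rho$ of size at most $d$ for which the matrix $M=(\mathbf 1[S_j\subseteq W_i])_{j,i}$ is nonsingular. Deleting members of $K$ from these sets does not change $M$, so we take them disjoint from $K$.

For a ballot $A$ and a *level* $l\in\{d,d+2,\dots,D\}$, put $u_i=|(A\setminus L)\cap W_i|$ and $\Lambda_l=\mathrm{diag}(h_l(u_1),\dots,h_l(u_\rho))$. Let $\gamma=k^{-\delta/6}$. We say that $\theta$ *passes test $l$ for $A$* if $M\Lambda_l\theta$ is within Euclidean distance $\gamma\sqrt\rho$ of $\mathbb Z^\rho$.

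Given $j$ and $l$, choose disjoint $L_1,L_2\subseteq L$ of sizes $|A\cap S_j|$ and $l-|S_j|$. Let $A_0=(A\setminus(L\cup S_j))\cup L_1$. Then
$$(M\Lambda_l\theta)_j=\sum_{U\subseteq S_j\cup L_2}(-1)^{l-|U|}\big(\theta\cdot X(A_0\cup U)-\zeta_v\big).\tag{3}$$
Indeed, the phases cancel, and so do the terms of each $W_i$ that does not contain $S_j$. If $S_j\subseteq W_i$, then $|A_0\cap W_i|=u_i$, and the terms of $W_i$ sum to $\theta_ih_l(u_i)$.

Now let $A=A_v$ for a uniformly random chosen voter $v$. The ballots in (3) agree with $A$ outside $L\cup S_j$. Given $v$ and her approvals outside this set, each of them has conditional probability at least $\phi^{2D}$. By Cauchy–Schwarz,
$$\mathbb E\sum_l\sum_j\|(M\Lambda_l\theta)_j\|^2\le(J+1)\rho\,2^D\phi^{-2D}\sigma(\theta)=k^{o(1)}\rho\,\sigma(\theta).$$
By Markov's inequality, a resonant $\theta$ passes all tests for $A$ with probability at least $3/4$. Also with probability at least $3/4$, the ballot $A$ is *full*, meaning that it contains at least $\phi k/4$ members of $K\setminus L$. By Fubini's theorem, it remains to show that for each full ballot at most a fraction $k^{-10d\rho}$ of $Q$ passes all tests.

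**Few frequencies pass all tests.** Fix a full ballot. Let $T$ be the set of $y\in\mathbb R^\rho$ for which $My$ is within Euclidean distance $2\gamma\sqrt\rho$ of $\mathbb Z^\rho$. This set is $\mathbb Z^\rho$-periodic. A nonsingular integer matrix preserves the uniform measure on $\mathbb R^\rho/\mathbb Z^\rho$. Hence the density of $T$ is at most the volume of a ball of radius $2\gamma\sqrt\rho$, which is at most $(9\gamma)^\rho$. Rounding side lengths up to integers gives:

$(\ast)$ *$T$ covers at most a fraction $(18\gamma)^\rho$ of any axis-parallel box whose sides are all at least $1$.*

To form the *cells of level $l$*, halve $Q$ repeatedly in each coordinate $i$ until the side length times $|h_l(u_i)|$ lies in $(\frac12k^{-3/2},k^{-3/2}]$. This is possible because $|h_l(u_i)|\ge\varepsilon$. By (1) and fullness,
$$|h_{l-2}(u_i)|/|h_l(u_i)|\ge(\phi k/4D)^2\ge2k^{3/2}$$
for every level $l>d$. So the cells of level $l-2$ refine those of level $l$, and $\Lambda_{l-2}$ maps each cell of level $l$ to a box with sides at least $1$. Likewise, $\Lambda_D$ maps $Q$ to such a box.

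Suppose that a cell of level $l$ contains a point passing test $l$. Each coordinate of $M\Lambda_l\theta$ varies by at most $\rho k^{-3/2}\le\gamma$ on the cell, so $\Lambda_l$ maps the whole cell into $T$. By $(\ast)$, such cells fill at most a fraction $(18\gamma)^\rho$ of each cell of level $l+2$, or of $Q$ if $l=D$. Multiplying over the levels, the fraction of $Q$ that passes all tests is at most
$$(18\gamma)^{\rho(J+1)}\le k^{-\delta\rho J/7}\le k^{-10d\rho}.\qquad∎$$

### 3.3 Counting the Swaps

*Proof of Theorem 1.* Call a chain *flat* if the scores of its committees differ by at most $\varepsilon/2$. The contributions of the other voters are fixed, and $0\le Y_1\le NH(k)$. So flatness puts $Y$ within $\varepsilon$ of one of at most $NH(k)/\varepsilon+2\le k^{d\rho}$ fixed vectors. By Lemmas 3 and 4, some chain is flat with probability at most $k^{(5+1-9)d\rho}\le m^{-k}$.

If no chain is flat, any $k^d$ consecutive swaps of a run gain more than $\varepsilon/2$. Every run then has length at most $k^d(2nH(k)/\varepsilon+1)=n\cdot k^{O(\lambda)}$. ∎

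## 4 A Matching Lower Bound

**Theorem 5.** *Fix $0<\alpha<\beta<1$. There is a constant $c>0$ such that for all large $k$ there are an election with $2k$ candidates and $k^{22}$ voters, and a committee $W_0$, with the following property. With probability $1-o(1)$, the $(\alpha,\beta)$-perturbation of the election has a committee $W^*$ such that*

1. *some run of length at most $k$ leads from $W_0$ to $W^*$, and*
2. *every run from $W^*$ to a locally optimal committee has length at least $k^{c\lambda}$.*

### 4.1 Proof Overview

Every seat has two candidates and stores one bit. A few seats are *active*. The others are coupled into *switches*, which can be set either way and then stay put. For each setting of the switches, the score is a multilinear polynomial in the active bits, and its terms of high degree are negligible.

We find a setting in which the remaining terms are almost exactly a tiny multiple of a slow counter. *Coarse* switches cancel most of the noise. A second-moment argument over the *fine* switches removes the rest.

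The parameters of Section 3 are no longer needed. Let $\eta>0$ be a sufficiently small absolute constant, and put $D=\lfloor\eta\lambda\rfloor$ and $n=k^{22}$. Let $r$ be the largest integer with $r\equiv k\pmod2$ and $2^r\le k^{D/2}$. There will be $s=3r\le\ln^2k$ active seats. Let $\mathcal S$ be the family of nonempty subsets of $[s]$ of size at most $D$, and let $q=|\mathcal S|\le s^D\le k^{2\eta}$.

We write $a\lesssim b$ if $a\le k^{O(\eta)}b$ for all large $k$, where the constant in $O(\eta)$ is absolute. In particular, $q$, $D!$ and $(\ln k)^{O(D)}$ are all $\lesssim1$, as is the $D$-th power of any constant depending on $\alpha$ and $\beta$. We use this notation finitely often, and choose $\eta$ so that every exponent $O(\eta)$ is below $0.001$.

### 4.2 First Steps: A Slow Counter

For a function $f$ on $\{0,1\}^s$, write $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$. Two points are *neighbours* if they differ in one bit. Functions with exponentially long forced ascents are well known (see [10]). We give a version that tolerates small errors.

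**Lemma 6.** *There are a function $G$ on $\{0,1\}^s$ of degree at most $6$, with $G(0)=0$ and $|\hat G(S)|\le2^{r+9}$ for $S\ne\varnothing$, and a set of valid points containing $0$, such that for every valid $x$:*

1. *each neighbour $x'$ either has $G(x')\le G(x)-1$, or is valid and has $G(x')=G(x)+1$;*
2. *if $G(x)<2^r$, there is a neighbour of the second kind.*

*Proof.* Split $x$ into $r$ blocks of three bits. The words $000,100,110,111,011,001$ encode the residues $0,\dots,5$ modulo $6$. Two of them are neighbours exactly when their residues differ by $\pm1$.

Let $p_i$ be the residue in block $i$, set $p_{r+1}=0$, and let $o_i=(p_i-2p_{i+1})\bmod6$. Put $G_i=(2^i-1)o_i$ if $o_i$ is defined and lies in $\{0,1,2\}$, and $G_i=-2^{r+2}$ otherwise. Let $G=\sum_{i=1}^rG_i$, and call $x$ valid if the first case holds for all $i$. Each $G_i$ depends on at most six bits, and each bit affects at most two terms. This gives the bounds on the degree and the coefficients. Valid points have $G\ge0$, and all others have $G\le-1$.

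A flip between valid points changes one $p_i$ by $\sigma=\pm1$. It changes $o_i$ by $\sigma$ and, if $i>1$, it changes $o_{i-1}$ by $-2\sigma$. These changes hold over the integers, since both values stay in $\{0,1,2\}$. So $G$ changes by $\sigma(2^i-1)-2\sigma(2^{i-1}-1)=\sigma$.

If $G(x)<2^r$, some $o_i$ is less than $2$. Incrementing $p_i$ for the least such $i$ gives a valid point. ∎

### 4.3 The Election Instance

Seat $i\in[k]$ has candidates $c_i^0$ and $c_i^1$. A committee is *regular* if it equals $\{c_i^{w_i}:i\in[k]\}$ for some $w\in\{0,1\}^k$. Put $\chi_U(w)=\prod_{i\in U}(1-2w_i)$.

**Parity gadgets.** If a base ballot meets a committee in $j$ candidates, the expected contribution of its voter is $\Phi(j)=\mathbb E\,H(\mathrm{Bin}(j,\beta)+\mathrm{Bin}(k-j,\alpha))$, with independent binomials. Changing one trial at a time gives
$$\Delta^l\Phi(0)=(\beta-\alpha)^l\,\mathbb E\,h_l(\mathrm{Bin}(k-l,\alpha)).$$
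Let $\kappa_l=|\Delta^l\Phi(0)|$. By (1) and the Chernoff bound, $\kappa_2=\Theta(k^{-2})$, and $k^{-l}\lesssim\kappa_l\lesssim k^{-l}$ for $1\le l\le D+1$.

The *parity gadget* on a set $U$ of $l$ seats has $2^{l-1}$ voters. Their base ballots are $\{c_i^{\sigma_i}:i\in U\}$ for all $\sigma\in\{0,1\}^U$ of one parity. The sets of seats where $\sigma$ agrees with $w$ range over all even or all odd subsets of $U$, depending on $\chi_U(w)$. The two resulting expected totals differ by $|\sum_j(-1)^j\binom lj\Phi(j)|=\kappa_l$. We choose the parity so that, on regular committees, the expected contribution of the gadget is a constant plus $\frac12\kappa_l\chi_U(w)$.

**Switches.** Seats $1,\dots,s$ are active. Since $k-s$ is even, we can split the other seats into couples, called switches. A switch is *off* if both of its bits are $0$, and *on* if both are $1$. Fix a prime $t\in[k^{0.1},2k^{0.1}]$.

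- There is a *coarse* switch $(S,j)$ for each $S\in\mathcal S$ and $0\le j\le\lceil12.5\log_2k\rceil$.
- There is a *fine* switch for each point of $\mathbb F_t^2$.
- The other switches are *idle*. They occupy at least $k/2$ seats.

**Voters.** There are four kinds.

- *Guards:* for each seat $i$, there are $k^{20}$ voters with base ballot $\{c_i^0,c_i^1\}$. Such voters are also used in [8].
- *Locks:* for each switch, there are $k^{16}$ copies of the parity gadget on its two seats. These are at most $k^{17}$ voters.
- *Tuners:* for each coarse switch $(S,j)$, there are $2^j$ copies of the parity gadget on $S$ together with the first seat of the switch. These are at most $k^{13}$ voters.
- *Blanks:* the remaining voters, at least $n/2$ of them, have empty base ballots.

Let $W_0$ be the regular committee in which the active bits are $0$ and every switch has bits $(0,1)$.

**Lemma 7.** *With probability $1-o(1)$, the following holds at every regular committee. Every improving swap flips the bit of one seat, and flipping a bit of a switch is improving exactly when it makes the two bits of the switch equal.*

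*Proof.* By Hoeffding's inequality and a union bound over at most $4^k$ committees, with probability $1-o(1)$ all scores are within $k^{12}$ of their expectations. A swap changes the contribution of any voter by at most $1$, and the expected contribution of a blank is constant.

A swap between different seats costs the guards $k^{20}\kappa_2=\Theta(k^{18})$ in expectation. This exceeds $k^{17}+k^{13}+2k^{12}$. A flip in a switch leaves the expected contribution of the guards unchanged. It changes that of the locks by $k^{16}\kappa_2=\Theta(k^{14})$ in favour of equal bits, which exceeds $k^{13}+2k^{12}$. ∎

**Settings.** Let $g=q\lceil\ln k\rceil\lesssim1$, and let $\mathcal Y$ be the family of graphs of polynomials of degree less than $g$ over $\mathbb F_t$. It consists of $t^g$ sets of $t$ fine switches, any two of which share fewer than $g$.

A *setting* $\omega=(y,z)$ turns on the fine switches in $y\in\mathcal Y$, sets the coarse switches according to a bit vector $z$, and turns all other switches off. There are $\exp(k^{O(\eta)})$ settings. Let $W(x,\omega)$ be the regular committee with active bits $x$ and setting $\omega$, and let $f_\omega(x)$ be its score. Define vectors in $\mathbb R^{\mathcal S}$ by
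$$\Psi(\omega)_S=k^{|S|+1}\hat f_\omega(S),\qquad\tau_S=k^{|S|+1}\cdot k^{-0.7D}\hat G(S).$$
Lemma 6 gives $|\tau|\le1$. Our goal is a setting with $\Psi(\omega)$ extremely close to $\tau$.

**The contribution of one voter.** For a ballot $A$, let $u=|A\cap W(0,\omega)|$ and $b_i=\mathbf 1[c_i^1\in A]-\mathbf 1[c_i^0\in A]$ for $i\in[s]$. The voter contributes $H(u+\sum_ib_ix_i)$ to $f_\omega(x)$. Let $\nu_S$ count the $i\in S$ with $b_i=-1$. For every nonempty $S\subseteq[s]$, her contribution to $k^{|S|+1}\hat f_\omega(S)$ is
$$\psi(b,u)_S=k^{|S|+1}\Big(\prod_{i\in S}b_i\Big)h_{|S|}(u-\nu_S).\tag{4}$$
As a vector, $\psi(b,u)$ is indexed by $\mathcal S$.

From now on we condition on every voter approving at least $\alpha k/4$ of the candidates $c_i^0$ of idle seats. This event has probability $1-e^{-\Omega(k)}$. The voters remain independent, approvals outside the idle seats keep their distribution, and $\mathbb E\Psi(\omega)$ changes by $o(1)$. We now always have $u-\nu_S\ge\alpha k/4$. With differences taken in $u$, equation (1) gives
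$$|\psi|\lesssim k,\qquad|\Delta\psi|\lesssim1,\qquad|\Delta^2\psi|\lesssim1/k.\tag{5}$$

### 4.4 Coarse Tuning

Call $c_i^1$ *fresh* if seat $i$ belongs to a fine switch. Each setting puts $2t$ fresh candidates in the committee. Let $\mathcal F$ record all approvals of candidates that are not fresh, and let $\mu(\omega)=\mathbb E[\Psi(\omega)\mid\mathcal F]$.

**Lemma 8.** *With probability $1-o(1)$ over $\mathcal F$, every $y\in\mathcal Y$ extends to a setting $\omega_y$, determined by $\mathcal F$, with $|\mu(\omega_y)-\tau|\lesssim\sqrt n$.*

*Proof.* Before the conditioning, $\mathbb Ef_{(y,z)}(x)$ equals a term independent of $x$ plus
$$\sum_{S\in\mathcal S}\tfrac12\kappa_{|S|+1}Z_S\,\chi_S(x),\qquad Z_S=\sum_j2^j(1-2z_{S,j}).$$
The numbers $Z_S$ can be chosen independently among all odd integers of absolute value at most $k^{12.5}$.

We claim that for every $\zeta\in\mathbb R^{\mathcal S}$ with $|\zeta|\lesssim k^{12}$, some $z$ gives $|\mathbb E\Psi(y,z)-\zeta|\lesssim1$. Expand the polynomial $\sum_U\zeta_Uk^{-|U|-1}\prod_{i\in U}x_i$ in the functions $\chi_S$. Only sets $U\supseteq S$ contribute to the coefficient of $\chi_S$, so this coefficient has absolute value at most $q|\zeta|k^{-|S|-1}$. Matching it requires a real number $Z_S$ with $|Z_S|\lesssim k^{12}$. Rounding all $Z_S$ to odd integers changes coordinate $U$ of $\mathbb E\Psi$ by at most $k^{|U|+1}2^D\sum_{S\supseteq U}\kappa_{|S|+1}\lesssim1$. This proves the claim.

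Let $\xi=\mu-\mathbb E\Psi$. By (5), $\xi(y,0)$ is a sum of $n$ independent centred vectors of norm $\lesssim k$. There are $\lesssim1$ coarse switches, so changing $z$ moves each count $u$ by $\lesssim1$. Hence $\xi(y,z)-\xi(y,0)$ is a sum of $n$ independent centred vectors of norm $\lesssim1$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all settings satisfy
$$|\xi(y,0)|\lesssim k\sqrt n=k^{12},\qquad|\xi(y,z)-\xi(y,0)|\lesssim\sqrt n.$$
Now apply the claim with $\zeta=\tau-\xi(y,0)$. ∎

### 4.5 Fine Tuning

The fresh approvals move $\Psi(\omega_y)$ by roughly $\sqrt{nt}$, which is much more than the error in Lemma 8. We need them to spread it evenly, down to the scale $k^{-D}$.

Fix a setting $\omega$. Write the count of voter $v$ as $u_v^0+U_v$, where $U_v$ counts the fresh committee members she approves. Her vector $b_v$ and the number $u_v^0$ are determined by $\mathcal F$. For $\theta\in\mathbb R^{\mathcal S}$, put
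$$w_v=\Delta\psi(b_v,u_v^0),\qquad V_\omega(\theta)=\sum_v\mathrm{Var}(U_v)\,(\theta\cdot w_v)^2.$$
For a set $I$ of at most $2g$ fresh committee members, define
$$\Gamma_{\omega,I}(\theta)=\mathbb E\big[e(\theta\cdot\Psi(\omega))\ \big|\ \mathcal F\text{ and all approvals of candidates in }I\big].$$
Let $R=k^{0.01}/\sqrt{nt}$.

**Lemma 9 (★).** *The following hold uniformly in $\omega$, $I$ and $\theta$.*

1. *If $|\theta|\le R$, then, uniformly over the approvals conditioned on,*
$$|\Gamma_{\omega,I}(\theta)|=(1+o(1))\exp(-2\pi^2V_\omega(\theta)),$$
$$\Gamma_{\omega,\varnothing}(\theta)=(1+o(1))\,e(\theta\cdot\mu(\omega))\exp(-2\pi^2V_\omega(\theta)).$$
2. *If $R<|\theta|\le k^{D+1}$, then $\mathbb E|\Gamma_{\omega,I}(\theta)|\le\exp(-k^{0.01})$.*

**Proposition 10.** *With probability $1-o(1)$, some setting $\omega$ satisfies $|\Psi(\omega)-\tau|\le k^{1-D}$.*

*Proof.* Let $\varepsilon=k^{-D}$. The Gaussian density $p(\theta)=\varepsilon^q\exp(-\pi\varepsilon^2|\theta|_2^2)$ satisfies
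$$\int e(\theta\cdot x)\,p(\theta)\,d\theta=\exp(-\pi|x|_2^2/\varepsilon^2).\tag{6}$$
Let $M_{\omega,I}=\int_{|\theta|>R}|\Gamma_{\omega,I}(\theta)|\,p(\theta)\,d\theta$. The region $|\theta|>k^{D+1}$ has mass $e^{-\Omega(k^2)}$, so Lemma 9(2) gives $\mathbb EM_{\omega,I}\le2\exp(-k^{0.01})$. There are $\exp(k^{O(\eta)})$ pairs $(\omega,I)$. By Markov's inequality, with probability $1-o(1)$ they all satisfy
$$\mathbb E[M_{\omega,I}\mid\mathcal F]\le\exp(-k^{0.01}/2).\tag{7}$$
Fix an outcome of $\mathcal F$ for which (7) and the conclusion of Lemma 8 hold. All expectations below are conditional on it. For $y\in\mathcal Y$, let
$$K_y=\exp(-\pi|\Psi(\omega_y)-\tau|_2^2/\varepsilon^2),\qquad J_y=\int_{|\theta|\le R}\exp(-2\pi^2V_{\omega_y}(\theta))\,p(\theta)\,d\theta.$$
For $|\theta|\le1/n$ we have $V_{\omega_y}(\theta)\lesssim t/n$, so the integrand is $(1-o(1))\varepsilon^q$. Hence
$$J_y\ge J_0:=(\varepsilon/n)^q\ge\exp(-k^{O(\eta)}).$$
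In particular, the right side of (7) is $o(J_0^2)$.

**First moment.** For $|\theta|\le R$, Lemma 8 gives $|\theta\cdot(\mu(\omega_y)-\tau)|\lesssim R\sqrt n\le k^{-0.04}$. By (6), (7) and Lemma 9(1),
$$\mathbb EK_y=(1+o(1))J_y.$$

**Second moment.** Let $y\ne y'$, and let $I$ consist of the fresh candidates used by both. Then $|I|\le2g$. Given the approvals of $I$, the variables $K_y$ and $K_{y'}$ are independent. The conditional expectation of $K_y$ is at most $1$. By (6) and Lemma 9(1), it is also at most $(1+o(1))J_y+M_{\omega_y,I}$. The same holds for $y'$, so (7) gives
$$\mathbb E[K_yK_{y'}]\le(1+o(1))J_yJ_{y'}.$$

Let $Z=\sum_yK_y$. Since $K_y^2\le K_y$, we obtain $\mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2$. Moreover, $\mathbb EZ\ge t^gJ_0/2\to\infty$, because $g\ln t\ge0.1\,q\ln^2k$ while $\ln(1/J_0)=q(D+22)\ln k=o(q\ln^2k)$.

By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability $1-o(1)$. In that case some $K_y$ is at least $J_0/4$, and so $|\Psi(\omega_y)-\tau|\le\varepsilon\sqrt{\ln(4/J_0)}\le k\varepsilon$. ∎

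### 4.6 Arbitrary Pivoting Rules

*Proof of Theorem 5.* With probability $1-o(1)$, the event conditioned on in Section 4.3 occurs and the conclusions of Lemma 7 and Proposition 10 hold. Take the setting $\omega$ of Proposition 10, and let $W^*=W(0,\omega)$. By Lemma 7, one improving flip per switch leads from $W_0$ to $W^*$, and from then on only active bits can change.

For $S\in\mathcal S$ we have $|\hat f_\omega(S)-k^{-0.7D}\hat G(S)|\le k^{-D}$. For larger sets $\hat G(S)=0$, and (1) and (4) give
$$\sum_{|S|>D}|\hat f_\omega(S)|\le n\sum_{j>D}s^j\Big(\frac{4s}{\alpha k}\Big)^j\le k^{-0.8D}.$$
Thus, for every $x$,
$$|f_\omega(x)-f_\omega(0)-k^{-0.7D}G(x)|\le qk^{-D}+k^{-0.8D}<\tfrac12k^{-0.7D}.$$
By Lemma 6, the improving swaps at a valid point are exactly the flips that raise $G$ by $1$. They lead to valid points, and one is available whenever $G<2^r$. So every run from $W^*$ to a local optimum has length at least $2^r\ge k^{D/2}/4=k^{\Omega(\lambda)}$. ∎

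## 5 Discussion

With constant noise on at least $k^{1+\delta}$ ballots, the worst expected running time of ls-PAV on elections of polynomial size falls from exponential to $k^{\Theta(\log k/\log\log k)}$. For such elections, the plain algorithm solves a PLS-complete problem in expected quasi-polynomial time. The proof of Theorem 1 uses nothing about the other voters except the range of their total score. It therefore also bounds swap-based local search on any objective with polynomial range, once the scores of $k^{1+\delta}$ noisy voters are added to it.

Our bounds are asymptotic and their constants are large, so they make no prediction for elections as small as those sampled in [8]. They also leave three questions open.

1. What happens with at most $k$ voters, or with a noise rate that decays polynomially in $k$?
2. Does a fixed pivoting rule, such as best response, take smoothed polynomial time from a committee chosen independently of the noise? In Theorem 5, the first $(k-s)/2$ swaps are chosen by an adversary who sees the noise.
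3. Are all runs of polynomial length, with high probability, under impartial culture?

## A Omitted Proofs

Fix $\omega$, $I$ and $\theta$. For a ballot $A$ with parameters $(b,u)$, let $F(A)=\theta\cdot\psi(b,u)$. Since the voters are independent, $\Gamma_{\omega,I}(\theta)=\prod_v\Gamma_v$, where $\Gamma_v$ is the conditional expectation of $e(F(A_v))$.

Let $P$ be the set of fresh committee members outside $I$, so that $t\le|P|\le2t$. Under the conditioning, $F(A_v)$ is random only through the number of candidates in $P$ that $v$ approves.

### Proof of Lemma 9(1)

By (5),
$$F(A_v)=\theta\cdot\psi(b_v,u_v^0)+U_v\,\theta\cdot w_v+E_v,\qquad|E_v|\lesssim Rt^2/k,\qquad|\theta\cdot w_v|\lesssim R.$$
Conditioning on the approvals of $I$ lowers the variance of $U_v$ by at most $g$. So the conditional variance of $F(A_v)$ differs from $\mathrm{Var}(U_v)(\theta\cdot w_v)^2$ by $\lesssim R^2(g+t^3/k)\lesssim R^2$. Also, $F(A_v)$ differs from its conditional mean $\bar F_v$ by $\lesssim tR$. Taylor's formula gives
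$$\Gamma_v=e(\bar F_v)\exp\big(-2\pi^2\,\mathrm{Var}(U_v)(\theta\cdot w_v)^2+E'_v\big),\qquad|E'_v|\lesssim R^2+t^3R^3.$$
Since $nR^2\le k^{-0.08}$ and $t^3R\le1$, the errors $E'_v$ sum to $o(1)$. For $I=\varnothing$ we have $\sum_v\bar F_v=\theta\cdot\mu(\omega)$. Both statements follow. ∎

### Proof of Lemma 9(2)

We show that every blank voter satisfies
$$1-\mathbb E|\Gamma_v|\gtrsim k^{0.02}/n.\tag{8}$$
This suffices, because the $|\Gamma_v|$ are independent and at most $1$, and there are at least $n/2$ blanks.

**Isolating one coordinate.** Let $B=\ln^4k$, and choose $S\in\mathcal S$ to maximise $|\theta_S|B^{|S|}$. Then $|\theta_S|\ge B^{-D}|\theta|\gtrsim|\theta|$. Moreover, $|\theta_{S'}|\le B^{-j}|\theta_S|$ whenever $|S'|=|S|+j$.

Let $A$ be a ballot with parameters $(b,u)$ that satisfies the conditioning of Section 4.3 and approves no candidate of the seats in $S$. Adding $\{c_i^1:i\in U\}$ for a set $U\subseteq S$ leaves $u$ unchanged and turns $b$ into a vector $b^U$. For $1\le l\le3D$, equation (4) gives
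$$T_l(A):=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\theta\cdot\Delta^l\psi(b^U,u)=\sum_{S'\in\mathcal S,\,S'\supseteq S}\theta_{S'}k^{|S'|+1}\Big(\prod_{i\in S'\setminus S}b_i\Big)h_{|S'|+l}(u-\nu_{S'}).$$
The term $S'=S$ has absolute value $a_l=|\theta_S|k^{|S|+1}|h_{|S|+l}(u)|$.

If $|S'|=|S|+j$, then $\nu_{S'}\le j$. By (1), the denominator of $h_{|S'|+l}(u-\nu_{S'})$ consists of that of $h_{|S|+l}(u)$ and $j$ further factors, each at least $\alpha k/4$. Its numerator is larger by a factor of at most $(4D)^j$. There are at most $s^j$ such sets $S'$. So the other terms total at most $a_l\sum_{j\ge1}(16Ds/\alpha B)^j\le a_l/2$ in absolute value, and
$$\tfrac12a_l\le|T_l(A)|\le\tfrac32a_l.\tag{9}$$
Equation (1) also gives
$$|\theta|\lesssim a_1\lesssim|\theta|,\qquad\frac1{2k}\le\frac{a_{l+1}}{a_l}\le k^{-0.9}\quad(1\le l<3D).\tag{10}$$

**Case (i): $1/k\le|\theta|\le k^{D+1}$.** Fix $L\subseteq P$ of size $3D$ and a candidate $c\in L$. Let $L^+$ consist of $L$ and the candidates of the seats in $S$, so that $|L^+|\le5D$. Condition on $A=A_v\setminus L^+$.

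By (10), $a_{3D}\le1/3$. The least $l$ with $a_l\le1/3$ satisfies $a_l\gtrsim1/k$. For this $l$, equation (9) gives $\|T_l(A)\|=|T_l(A)|\gtrsim1/k$.

Adding a member of $L$ to a ballot raises $u$ by one. So $T_l(A)$ is a signed sum of at most $2^{4D}$ differences $F(A'\cup\{c\})-F(A')$ with $A\subseteq A'\subseteq A\cup(L^+\setminus\{c\})$. One of these differences has distance $\gtrsim1/k$ from $\mathbb Z$. For the corresponding $A'$, the event $A_v\setminus\{c\}=A'$ has conditional probability at least $\min(\alpha,1-\alpha)^{5D}\gtrsim1$.

To bound $|\Gamma_v|$, average over the approval of $c$ first, and use
$$|1-\alpha+\alpha e(x)|\le1-8\alpha(1-\alpha)\|x\|^2.$$
This gives $1-\mathbb E|\Gamma_v|\gtrsim k^{-2}$, which implies (8).

**Case (ii): $R<|\theta|<1/k$.** Let $A$ be obtained from $A_v$ by deleting the fresh candidates and the candidates of the seats in $S$. By (9) and (10) with $l=1$, some $U\subseteq S$ has $|\theta\cdot\Delta\psi(b^U,u)|\gtrsim|\theta|$. Given $A$, with probability $\gtrsim1$ the voter approves exactly $\{c_i^1:i\in U\}$ in these seats. Hence, with probability $\gtrsim1$ over $\mathcal F$, we have $|\theta\cdot w_v|\gtrsim|\theta|$.

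Suppose this happens. By (5), each further fresh approval in the committee changes $F$ by $\theta\cdot w_v$, up to an error $\lesssim|\theta|t/k$. This error is at most $\frac12|\theta\cdot w_v|$.

Let $F$ and $F'$ be conditionally independent copies of $F(A_v)$, with fresh counts $U_v$ and $U'_v$. Then $|F-F'|\ge\frac12|\theta\cdot w_v|\,|U_v-U'_v|$. Also $|F-F'|\lesssim t/k$, so $\|F-F'\|=|F-F'|$. Taking conditional expectations,
$$1-|\Gamma_v|^2=\mathbb E[1-\cos2\pi(F-F')]\ge8\,\mathbb E(F-F')^2\gtrsim t|\theta|^2\ge tR^2=k^{0.02}/n.$$
Averaging over the approvals conditioned on gives (8). ∎
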